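\documentclass{scrartcl}

\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{longtable}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cont}{\mathscr{C}}
\newcommand{\lbm}{\mathscr{L}}
\newcommand{\Ell}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Opt}{\mathsf{Opt}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
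\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Sharp lower bound on entropic optimal transport costs for Frostman marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the entropic optimal transport cost $v_\eps$ can converge to the
transport cost $v_0$ when the marginals are singular. Let $c$ be a $\cont^2$ cost on
$\R^d\times\R^d$ with invertible mixed Hessian, and let the marginals be compactly
supported and give mass at most $Cr^a$ and $Cr^b$ to balls of radius $r$. We prove that
$v_\eps-v_0\geq\theta_d(a,b)\,\eps\log(1/\eps)-O(\eps)$ with an explicit constant
$\theta_d(a,b)$. Examples with the quadratic cost show that this constant is optimal for
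every $d$ and all $a,b\in[0,d]$. The case $a=b=d$ is the lower bound of Carlier, Pegon and
Tamanini. The constant is positive exactly when $\lceil a\rceil+\lceil b\rceil>d$, and it
then exceeds the value $(a+b-d)_+/2$ given by Minty's trick unless $a$ and $b$ are both
integers. The proof rests on a sharp bound for the product measure of an almost monotone
set.
\end{abstract}

\tableofcontents

\section*{Notations}
\begin{longtable}{p{0.15\textwidth}p{0.77\textwidth}}
$\abs{\cdot}$, $\norm{\cdot}$ & Euclidean norm of a vector, operator norm of a matrix;\\
$B_r(x)$ & open Euclidean ball; $\bar B_r$ is the closed ball centered at the origin;\\
$P_W$ & orthogonal projection onto the linear subspace $W$;\\
$K^\circ$ & polar set $\{z : z\cdot w\leq1\text{ for all }w\in K\}$;\\
$t_+$, $\lceil t\rceil$ & positive part of $t$, smallest integer not less than $t$;\\
$h(s,t)$ & $st/(s+t)$ for $s,t\geq0$, with $h(0,0)=0$;\\
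$a_j$, $\check a_j$ & $a_j=\min\{1,(a-j+1)_+\}$ and $\check a_j=a_{d+1-j}$, for
$a\in[0,d]$ and $1\leq j\leq d$;\\
$\Pi(\mu^-,\mu^+)$ & couplings of $\mu^-$ and $\mu^+$; the optimal ones form
$\Opt(\mu^-,\mu^+)$;\\
$\Ent(\gamma\,|\,\pi)$ & $\int\log(\dd\gamma/\dd\pi)\dd\gamma$ if $\gamma\ll\pi$, and
$+\infty$ otherwise.
\end{longtable}

\section{Introduction}

Let $\mu^\pm$ be probability measures on compact sets $X^\pm\subseteq\R^d$ and let $c$ be a
continuous function on $X^-\times X^+$. The \emph{entropic cost} at temperature $\eps>0$ is
\begin{equation}\label{eq:eot}
v_\eps\coloneqq\min_{\gamma\in\Pi(\mu^-,\mu^+)}
\left\{\int c\dd\gamma+\eps\,\Ent(\gamma\,|\,\mu^-\otimes\mu^+)\right\},
\end{equation}
and the \emph{transport cost} $v_0$ is the same minimum without the entropy. Since $v_\eps$
can be computed by Sinkhorn's algorithm, it is a standard substitute for $v_0$
\cite{Cut13}, and the gap $v_\eps-v_0$ is the price of this substitution.

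A $\cont^2$ cost is called \emph{infinitesimally twisted} if its mixed Hessian
$\nabla^2_{xy}c$ is invertible at every point. For such costs, and for marginals with
bounded densities, Carlier, Pegon and Tamanini \cite{CPT23} proved that
\begin{equation}\label{eq:cpt}
v_\eps=v_0+\frac d2\,\eps\log(1/\eps)+O(\eps).
\end{equation}
They also gave an upper bound for singular marginals, in terms of their possibly fractional
dimensions. Their lower bound has no such counterpart, because it integrates against the
Lebesgue measure in Minty's rotated coordinates.

\medskip

This paper finds the best lower bound that the dimensions of the marginals can give. A
finite measure $\mu$ on $\R^d$ is \emph{$a$-Frostman} if, for some constant $C$,
\[
\mu(B_r(x))\leq Cr^a\qquad\text{for all }x\in\R^d,\ r>0.
\]
It is \emph{Ahlfors $a$-regular} if in addition $\mu(B_r(x))\geq r^a/C$ for $x$ in its
support and $r\leq1$. The $d$-Frostman measures are those with bounded density.

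To define the constant, we split $a\in[0,d]$ into $d$ parts which are filled one after the
other, $a_j\coloneqq\min\{1,(a-j+1)_+\}$, and we do the same for $b$. We then pair the parts
in opposite orders: with $\check a_j\coloneqq a_{d+1-j}$,
\begin{equation}\label{eq:theta}
\theta_d(a,b)\coloneqq\sum_{j=1}^d h(\check a_j,b_j),\qquad
h(s,t)\coloneqq\frac{st}{s+t},\quad h(0,0)\coloneqq0.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Omega^\pm\subseteq\R^d$ be nonempty open sets, let
$c\in\cont^2(\Omega^-\times\Omega^+)$ be infinitesimally twisted and let $a,b\in[0,d]$.
Below, $\mu^\pm$ are probability measures with compact support in $\Omega^\pm$.
\begin{enumerate}[(i)]
\item If $\mu^-$ is $a$-Frostman and $\mu^+$ is $b$-Frostman, there is a constant $m$ such
that
\begin{equation}\label{eq:main}
v_\eps\geq v_0+\theta_d(a,b)\,\eps\log(1/\eps)-m\eps\qquad\text{for every }\eps>0.
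\end{equation}
\item If $\Omega^\pm=\R^d$ and $c(x,y)=\frac12\abs{x-y}^2$, there are an Ahlfors
$a$-regular $\mu^-$ and an Ahlfors $b$-regular $\mu^+$ for which
\begin{equation}\label{eq:equality}
v_\eps=v_0+\theta_d(a,b)\,\eps\log(1/\eps)+O(\eps)\qquad\text{as }\eps\downarrow0.
\end{equation}
\item If $b=d$, then for every cost $c$ as above there is an Ahlfors $a$-regular $\mu^-$
such that \eqref{eq:equality} holds for every $\mu^+$ with bounded density.
\end{enumerate}
\end{theorem}

The constant has three regimes. Put $k\coloneqq\lceil a\rceil+\lceil b\rceil-d$,
$\alpha\coloneqq a+1-\lceil a\rceil$ and $\beta\coloneqq b+1-\lceil b\rceil$, so that
$\alpha,\beta\in(0,1]$. Then
\begin{equation}\label{eq:regimes}
\theta_d(a,b)=
\begin{dcases}
0&\text{if }k\leq0,\\
\frac{\alpha\beta}{\alpha+\beta}&\text{if }k=1,\\
\frac{k-2}{2}+\frac{\alpha}{1+\alpha}+\frac{\beta}{1+\beta}&\text{if }k\geq2.
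\end{dcases}
\end{equation}
In particular $\theta_d(d,d)=d/2$. The sum $a+b$ does not decide whether a logarithmic term
must appear. In $\R^3$, marginals of dimensions $1$ and $2$ may have $v_\eps=v_0$ for all
$\eps$, whereas two $1.1$-Frostman marginals always have a gap of at least
$\frac1{20}\eps\log(1/\eps)-O(\eps)$.

We also obtain a lower bound for arbitrary compactly supported marginals, in terms of their
local dimensions and with a remainder $o(\eps\log(1/\eps))$ (Corollary~\ref{cor:local}),
and the optimal constant for $\cont^2$ costs whose mixed Hessian has rank at least $r$
(Corollary~\ref{cor:rank}).

\medskip

The \textbf{upper bounds} in (ii) and (iii) use products of Cantor measures and the block
approximation of \cite{CDPS17}, with blocks of unequal sides. They explain the function
$h$. On the line, intervals of mass $\tau$ for regular measures of dimensions $s$ and $t$
have lengths about $\tau^{1/s}$ and $\tau^{1/t}$. Replacing the optimal plan by a product
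measure on each such block costs the product of the two lengths, and this equals $\eps$ when
$\tau=\eps^{h(s,t)}$.

The \textbf{lower bound} is the main part of the paper. As in \cite{CPT23}, it reduces to
estimating $\mu^-\otimes\mu^+(\{E\leq\eps\})$, where $E$ is the duality gap. Minty's trick,
in the form of \cite[Lemma~4.2]{CPT23}, covers this set by $C\eps^{-d/2}$ balls of radius
$\sqrt\eps$ and so gives the exponent $(a+b-d)_+/2$. For $a=b=3/2$ this is $1/2$ in the
plane and $0$ in $\R^3$, while the optimal exponents are $2/3$ and $1/4$. The loss comes
from using a single scale. We attach $d$ scales to each point $(x,y)$ of $\{E\leq\eps\}$:
the $j$-th one records how far the fibre over $x$ extends from $y$ in $j$ independent
directions. Small scales make that fibre thin. Large scales make the fibre over $y$ thin,
and they can occur only for few values of $x$. This gives three estimates for the set of
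points with given scales. The best of the three is always at most $C\eps^{\theta_d(a,b)}$,
and it decays geometrically away from one critical choice of scales. The sum over all scales
therefore costs only a constant factor.

\subsection*{Related literature}

For regular densities, expansions of $v_\eps$ go back to \cite{ADPZ11,CT21,Pal24}. After
\eqref{eq:cpt}, Eckstein and Nutz \cite{EN24} obtained upper bounds by quantization, for
general divergences and unbounded supports, and Malamut and Sylvestre \cite{MS25} treated
marginals of finite entropy and separated the two terms in \eqref{eq:eot}. The term of order
$\eps$ has recently been identified for absolutely continuous marginals, under regularity
assumptions, in \cite{CGN26} for the quadratic cost, in \cite{NPPT26} for infinitesimally
twisted costs, and in \cite{NZ26} for the distance cost.

The closest earlier result on singular marginals is due to Nenna and Pegon \cite{NP25}. For
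two marginals with bounded densities on $\cont^2$ submanifolds, they prove a lower bound
with constant $r/2$ when the mixed Hessian restricted to these submanifolds has rank at
least $r$. Since one can take $r=(a+b-d)_+$ for an infinitesimally twisted cost and
submanifolds of dimensions $a$ and $b$, this is \eqref{eq:main} in that situation. We know
of no earlier lower bound of this kind for marginals of fractional dimension. When one
marginal is finitely supported the gap is $O(\eps)$, and much more is known
\cite{CS94,ANS22}. When one marginal is Gaussian, Liu \cite{Liu26} compares the regularized
maximal correlation with a rate-distortion integral of the other marginal, up to
multiplicative constants. Intrinsic dimensions also govern the statistical error of $v_\eps$
\cite{GH23,Str23}, which is a different question from the bias studied here.

Several ingredients of our proof are classical. The set where a monotone map takes values of
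dimension at least $j$ is $(d-j)$-rectifiable \cite{AAC92,AA99}. Lemma~\ref{lem:fibres} is a
fibrewise, fixed-scale relative of this fact, in the spirit of the quantitative
stratification of \cite{CN13}, and it uses the usual cone criterion for Lipschitz graphs.
The product in Lemma~\ref{lem:thin} is Falconer's singular value function \cite{Fal88}. The
packing of shrunken ellipsoids in Lemma~\ref{lem:projection} is modeled on arguments with
Macbeath regions and polar bodies \cite{BL88,AFM12}. The local normalization of the cost
comes from \cite{MPW12}.

\subsection*{Structure of the paper}

Section~\ref{sec:prelim} contains preliminaries on the duality gap, on $\theta_d$ and on
Frostman measures. The extremal marginals are constructed in Section~\ref{sec:upper}. In
Section~\ref{sec:lower} we prove the estimate on almost monotone sets
(Theorem~\ref{thm:monotone}), deduce Theorem~\ref{thm:main} and give its extensions.

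\section{Duality gap and Frostman measures}\label{sec:prelim}

Since $c$ is continuous and $X^\pm$ are compact, the dual transport problem has a solution
$(\phi,\psi)\in\cont(X^-)\times\cont(X^+)$, see \cite[Chapter~1]{San15}. The \emph{duality
gap} $E(x,y)\coloneqq c(x,y)-\phi(x)-\psi(y)$ is continuous and nonnegative on
$X^-\times X^+$, and
\[
\int c\dd\gamma-v_0=\int E\dd\gamma\qquad\text{for every }\gamma\in\Pi(\mu^-,\mu^+).
\]
Problem \eqref{eq:eot} has a unique minimizer $\gamma_\eps$. As $\eps\downarrow0$ we have
$v_\eps\to v_0$, and the narrow cluster points of $\gamma_\eps$ belong to
$\Opt(\mu^-,\mu^+)$, see \cite[Section~2]{CPT23}.

For probability measures $\gamma,\pi$ and a bounded Borel function $g$, Jensen's inequality
gives $\Ent(\gamma\,|\,\pi)\geq\int g\dd\gamma-\log\int e^g\dd\pi$. Taking $g=F-E/\eps$, we
obtain for every bounded Borel function $F$
\begin{equation}\label{eq:gibbs}
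v_\eps-v_0\geq\eps\int F\dd\gamma_\eps-\eps\log\int e^{F-E/\eps}\dd\mu^-\otimes\mu^+.
\end{equation}
The choice $F=0$ is the starting point of the lower bound in \cite{CPT23}.

\medskip

We next list the pairs which occur in \eqref{eq:theta}. We have $\check a_j>0$ exactly when
$j\geq d+1-\lceil a\rceil$, and $b_j>0$ exactly when $j\leq\lceil b\rceil$. Let
$k,\alpha,\beta$ be as in \eqref{eq:regimes}. If $k\leq0$, no index satisfies both
conditions. If $k\geq1$, the sequence $(\check a_j,b_j)_j$ consists of some pairs $(0,1)$,
then $k$ pairs with positive entries, then some pairs $(1,0)$. The $k$ middle pairs are
\begin{equation}\label{eq:pairs}
(\alpha,\beta)\quad\text{if }k=1,\qquad\quad
(\alpha,1),\ \underbrace{(1,1),\dots,(1,1)}_{k-2},\ (1,\beta)\quad\text{if }k\geq2.
\end{equation}
This proves \eqref{eq:regimes}. Formula \eqref{eq:theta} also shows that $\theta_d$ is
continuous and nondecreasing in each variable.

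\begin{remark}
For $(s,t)\in[0,1]^2\setminus\{0\}$ one has
\[
h(s,t)-\frac{s+t-1}2=\frac{s(1-s)+t(1-t)}{2(s+t)}.
\]
Summing over $j$, we see that if $k\geq1$ then $\theta_d(a,b)\geq(a+b-d)_+/2$, with equality
only when $a$ and $b$ are both integers.
\end{remark}

The Frostman condition will be used through one covering lemma. It concerns sets which, up
to an error $r$, are made of boundedly many Lipschitz graphs.

\begin{definition}
Let $n\in\{0,\dots,d-1\}$, $r>0$ and $K\geq1$. A set $S\subseteq\R^d$ is
\emph{$(n,r)$-thin with constant $K$} if it is a union of at most $K$ pieces, and for each
piece there is an $n$-dimensional subspace $W$ such that
\[
\abs{z'-z}\leq K\bigl(\abs{P_W(z'-z)}+r\bigr)\qquad\text{for all $z,z'$ in the piece.}
\]
\end{definition}

\begin{lemma}\label{lem:thin}
Let $\mu$ be $a$-Frostman and $r_1\geq\dots\geq r_d>0$. If a Borel set $S$ is
$(j-1,r_j)$-thin with constant $K$ for every $j=1,\dots,d$, then
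\[
\mu(S)\leq C\prod_{j=1}^dr_j^{a_j},
\]
where $C$ depends only on $d$, $K$ and the Frostman constant. In particular, this bound
holds for an ellipsoid whose $j$-th largest semi-axis is at most $Kr_j$ for every $j$.
\end{lemma}

\begin{proof}
Suppose that $S$ is $(n,r)$-thin and let $R\geq r$. The projection of a ball of radius $R$
onto $W$ can be cut into $C(R/r)^n$ sets of diameter at most $r$. The part of the
corresponding piece lying above one of these sets has diameter at most $2Kr$. Hence the part
of $S$ in any ball of radius $R$ is covered by $C(R/r)^n$ balls of radius $r$.

Now $(0,r_1)$-thinness shows that $S$ is covered by $C$ balls of radius $r_1$. By induction,
using the previous paragraph with $n=j$, $R=r_j$ and $r=r_{j+1}$, the set $S$ is covered by
$Cr_1\cdots r_{j-1}\,r_j^{1-j}$ balls of radius $r_j$ for every $j$. If $a>0$, we take
$j=\lceil a\rceil$ and get $\mu(S)\leq Cr_1\cdots r_{j-1}\,r_j^{a-j+1}$, which is the claim.
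The case $a=0$ is trivial. Finally, an ellipsoid as in the statement is $(j-1,r_j)$-thin
with constant $2K$: take for $W$ the span of its $j-1$ longest axes.
\end{proof}

\section{Upper bound}\label{sec:upper}

This section provides the marginals for parts (ii) and (iii) of Theorem~\ref{thm:main}. For
$s\in(0,1]$ put $\lambda_s\coloneqq2^{-1/s}\leq1/2$ and
\[
T_s(\omega)\coloneqq(1-\lambda_s)\sum_{i\geq1}\omega_i\lambda_s^{i-1},\qquad
\omega=(\omega_i)_{i\geq1},\quad\omega_i\in\{0,1\}.
\]
The map $T_s$ is nondecreasing for the lexicographic order. Let $\rho_s$ be the law of
$T_s(\omega)$ when the digits are independent and uniform, and let
$\rho_0\coloneqq\delta_0$. Thus $\rho_1$ is the Lebesgue measure on $[0,1]$.

For $s>0$, fixing the first $N$ digits defines $2^N$ \emph{intervals of generation $N$}.
They have disjoint interiors, length $2^{-N/s}$ and mass $2^{-N}$, and on each of them
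$\rho_s$ is symmetric about the midpoint. It follows that $\rho_s$ is Ahlfors $s$-regular.
Hence $\rho_{s_1}\otimes\dots\otimes\rho_{s_d}$ is Ahlfors $(s_1+\dots+s_d)$-regular.

\subsection{Upper bound for the quadratic cost and two product marginals}

\begin{proposition}\label{prop:quadratic}
Let $c(x,y)=\frac12\abs{x-y}^2$, $\mu^-=\bigotimes_{j=1}^d\rho_{\alpha_j}$ and
$\mu^+=\bigotimes_{j=1}^d\rho_{\beta_j}$, where $\alpha_j,\beta_j\in[0,1]$, and set
$\theta\coloneqq\sum_jh(\alpha_j,\beta_j)$. For every $\delta\in(0,1]$ there is a coupling
$\gamma^\delta$ which is a mixture of at most $2^d\delta^{-\theta}$ product measures and
satisfies
\[
\int c\dd\gamma^\delta\leq v_0+d\delta,\qquad
\gamma^\delta\leq2^d\delta^{-\theta}\,\mu^-\otimes\mu^+.
\]
Consequently $v_\eps\leq v_0+\theta\eps\log(1/\eps)+2d\eps$ for every $\eps\in(0,1]$.
\end{proposition}

\begin{proof}
Consider first $d=1$, with marginals $\rho_s$ and $\rho_t$. If $st=0$, the product measure
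is the only coupling and we take it for $\gamma^\delta$. Otherwise, the law of
$(T_s(\omega),T_t(\omega))$ is the monotone coupling, which is optimal. Let
$N\coloneqq\lceil h(s,t)\log_2(1/\delta)\rceil$, and obtain $\omega'$ from $\omega$ by
keeping the first $N$ digits and resampling the others independently. Let $\gamma^\delta$ be
the law of $(T_s(\omega),T_t(\omega'))$. It is a mixture of $2^N\leq2\delta^{-h(s,t)}$
product measures, and its density with respect to $\rho_s\otimes\rho_t$ is at most $2^N$.
Moreover,
\begin{align*}
\int c\dd\gamma^\delta-v_0
&=\EE\bigl[T_s(\omega)\bigl(T_t(\omega)-T_t(\omega')\bigr)\bigr]\\
&=\frac{(1-\lambda_s)(1-\lambda_t)}4\sum_{i>N}(\lambda_s\lambda_t)^{i-1}
\leq(\lambda_s\lambda_t)^N=2^{-N/h(s,t)}\leq\delta.
\end{align*}

In dimension $d$ we take the product of these couplings. The cost is a sum over the
coordinates, so $v_0$ is at least the sum of the one-dimensional transport costs, and the
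stated properties follow. For the last assertion, use $\gamma^\delta$ with $\delta=\eps$ in
\eqref{eq:eot} and bound its entropy by $\log(2^d\eps^{-\theta})$.
\end{proof}

\subsection{Upper bound for \texorpdfstring{$\cont^2$}{C2} costs and one product marginal}

The next bound requires no twist condition and allows any second marginal. The estimate
\eqref{eq:coordinate} below plays the role of the integral Alexandrov lemma
\cite[Lemma~3.6]{CPT23}, with a different scale in each direction.

\begin{proposition}\label{prop:onesided}
Let $c\in\cont^2(\Omega^-\times\Omega^+)$, where $\Omega^\pm\subseteq\R^d$ are open and
$[0,1]^d\subseteq\Omega^-$. Let $a\in[0,d]$ and $\mu^-=\bigotimes_{j=1}^d\rho_{a_j}$, and
let $\mu^+$ be a probability measure on a compact set $X^+\subseteq\Omega^+$. There is a
constant $M$ such that
\[
v_\eps\leq v_0+\theta_d(a,d)\,\eps\log(1/\eps)+M\eps\qquad\text{for every }\eps\in(0,1].
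\]
\end{proposition}

\begin{proof}
Note that $\theta_d(a,d)=\sum_jh(a_j,1)$. Set
$N_j\coloneqq\lceil h(a_j,1)\log_2(1/\eps)\rceil$. By a \emph{block} we mean a product whose
$j$-th factor is an interval of generation $N_j$ for $\rho_{a_j}$, or $\{0\}$ if $a_j=0$.
Each block has mass $2^{-\sum_jN_j}$, and the blocks overlap in $\mu^-$-null sets.

Let the law of $(X,Y)$ be an optimal plan, and let $\bar X$ be the center of the block
containing $X$. Given $(X,Y)$, draw $X'$ from $\mu^-$ conditioned on this block. The law
$\gamma$ of $(X',Y)$ is a coupling whose density with respect to $\mu^-\otimes\mu^+$ is at
most $2^{\sum_jN_j}$. Therefore
\begin{equation}\label{eq:blockentropy}
\Ent(\gamma\,|\,\mu^-\otimes\mu^+)\leq\theta_d(a,d)\log(1/\eps)+d\log2.
\end{equation}

Let $\Lambda$ be a bound for $\norm{\nabla^2_{xx}c}$ on $[0,1]^d\times X^+$. The function
\[
f(x)\coloneqq\max_{y\in X^+}\Bigl\{\psi(y)-c(x,y)+\frac\Lambda2\abs x^2\Bigr\}
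\]
is convex and $L$-Lipschitz on $[0,1]^d$ for some $L$. Since $E\geq0$ and $E(X,Y)=0$ almost
surely, the maximum defining $f(X)$ is attained at $Y$. Hence
$Z\coloneqq\Lambda X-\nabla_xc(X,Y)$ is a subgradient of $f$ at $X$. By Taylor's formula,
\begin{align*}
c(X',Y)-c(X,Y)&\leq\nabla_xc(X,Y)\cdot(X'-X)+\frac\Lambda2\abs{X'-X}^2\\
&=Z\cdot(X-X')+\frac\Lambda2\bigl(\abs{X'}^2-\abs X^2\bigr).
\end{align*}
The variables $X$ and $X'$ have the same law and $\EE[X'\,|\,X,Y]=\bar X$, so
\begin{equation}\label{eq:blockcost}
\int c\dd\gamma-v_0\leq\sum_{j=1}^d\EE\bigl[Z_j(X_j-\bar X_j)\bigr].
\end{equation}

The terms with $a_j=0$ vanish. Fix $j$ with $a_j>0$ and condition on the other coordinates
of $X$, which leaves the law of $X_j$ equal to $\rho_{a_j}$. Let $g$ be $f$ as a function of
the $j$-th variable. It is convex, hence differentiable outside a countable set, and
$\rho_{a_j}$ has no atoms. Thus $Z_j=g'(X_j)$ almost surely. On an interval $I$ of
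generation $N_j$, with midpoint $t_I$, the function $t-t_I$ has zero mean, so that
\[
\int_Ig'(t)(t-t_I)\dd\rho_{a_j}(t)\leq2^{-N_j}\,2^{-N_j/a_j}\operatorname{osc}_Ig',
\]
where the oscillation is taken over the interior of $I$. Since $g'$ is monotone, these
oscillations add up to at most $2L$. We conclude that
\begin{equation}\label{eq:coordinate}
\EE\bigl[Z_j(X_j-\bar X_j)\bigr]\leq2L\,2^{-N_j/h(a_j,1)}\leq2L\eps.
\end{equation}
With \eqref{eq:blockentropy} and \eqref{eq:blockcost}, this gives the result for
$M=d(2L+\log2)$.
\end{proof}

\section{Lower bound for infinitesimally twisted costs}\label{sec:lower}

The lower bound uses only one property of the sublevel sets of the duality gap, which we
isolate first.

\begin{definition}
A set $G\subseteq\Omega^-\times\Omega^+$ is \emph{$\eps$-monotone} for the cost $c$ if
\[
c(x,y)+c(x',y')\leq c(x,y')+c(x',y)+2\eps\qquad\text{for all }(x,y),(x',y')\in G.
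\]
\end{definition}

\begin{theorem}\label{thm:monotone}
Let $\Omega^\pm\subseteq\R^d$ be open, let $c\in\cont^2(\Omega^-\times\Omega^+)$ be
infinitesimally twisted and let $X^\pm\subseteq\Omega^\pm$ be compact. Let $\mu^-$ be an
$a$-Frostman measure on $X^-$ and $\mu^+$ a $b$-Frostman measure on $X^+$, with
$a,b\in[0,d]$. There is a constant $C$ such that
\[
\mu^-\otimes\mu^+(G)\leq C\eps^{\theta_d(a,b)}
\]
for every $\eps>0$ and every compact $\eps$-monotone set $G\subseteq X^-\times X^+$. It
depends only on $c$, $X^\pm$, $a$, $b$ and the Frostman constants.
\end{theorem}

\subsection{Product measure of almost monotone sets}

We begin the proof of Theorem~\ref{thm:monotone} with some reductions. The statement is
trivial if $\theta_d(a,b)=0$ or $\eps\geq1$. An $\eps$-monotone set remains so when $\eps$
increases, so we may assume that $\eps=2^{-N}$ for an integer $N\geq1$. Fix the dimensional
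constants
\[
\kappa\coloneqq(2\sqrt d)^{-d},\qquad\eta\coloneqq\frac{\kappa}{8\sqrt d}.
\]
Given $(\bar x,\bar y)\in X^-\times X^+$, replace the variable $y$ by
$-\nabla^2_{xy}c(\bar x,\bar y)\,y$. This preserves $\eps$-monotonicity and, up to the
constant, the Frostman condition. The mixed Hessian at the given point becomes $-\id$. The
point then has a neighborhood $U\times V$, where $U$ and $V$ are closed balls of diameter at
most $1$, such that
\begin{equation}\label{eq:local}
\norm{\nabla^2_{xy}c+\id}\leq\eta\qquad\text{on }U\times V.
\end{equation}
Finitely many such neighborhoods, chosen independently of $G$ and $\eps$, cover
$X^-\times X^+$.

It is therefore enough to work in the following setting, which we keep throughout this
subsection: \eqref{eq:local} holds, $\eps=2^{-N}$, the set $G\subseteq U\times V$ is compact
and $\eps$-monotone, and $\theta\coloneqq\theta_d(a,b)>0$. Constants denoted by $C$ never
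depend on $G$, on $\eps$ or on the scales $s$ introduced below.

Let $\Lambda$ be a bound for $\norm{\nabla^2_{xx}c}$ on $U\times V$ and set
\[
p(x,y)\coloneqq(\Lambda+1)x-\nabla_xc(x,y).
\]
By \eqref{eq:local}, for $x\in U$ and $y,y'\in V$,
\begin{equation}\label{eq:nearid}
\abs{p(x,y')-p(x,y)-(y'-y)}\leq\eta\abs{y'-y}.
\end{equation}

\begin{lemma}\label{lem:two}
If $(x',y)$ and $(x,y')$ belong to $G$, then
\begin{equation}\label{eq:obtuse}
(x'-x)\cdot(y'-y)\leq\eta\abs{x'-x}\abs{y'-y}+2\eps.
\end{equation}
If $(x,y)$ and $(x',y')$ belong to $G$, then
\begin{equation}\label{eq:strong}
\bigl(p(x',y')-p(x,y)\bigr)\cdot(x'-x)\geq\abs{x'-x}^2-2\eps.
\end{equation}
\end{lemma}

\begin{proof}
In the first case,
\begin{align*}
2\eps&\geq c(x',y)+c(x,y')-c(x,y)-c(x',y')\\
&=-\int_0^1\!\!\int_0^1(x'-x)\cdot\nabla^2_{xy}c\bigl(x+s(x'-x),y+t(y'-y)\bigr)(y'-y)
\dd s\dd t,
\end{align*}
and \eqref{eq:obtuse} follows from \eqref{eq:local}. In the second case, Taylor's formula in
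the first variable gives
\begin{align*}
-2\eps&\leq\bigl(c(x',y)-c(x,y)\bigr)+\bigl(c(x,y')-c(x',y')\bigr)\\
&\leq\bigl(\nabla_xc(x,y)-\nabla_xc(x',y')\bigr)\cdot(x'-x)+\Lambda\abs{x'-x}^2,
\end{align*}
which is \eqref{eq:strong}.
\end{proof}

We now define the scales. A sequence of nonzero vectors $w_1,\dots,w_j\in\R^d$ is a
\emph{frame} if
\[
\dist\bigl(w_i,\Span(w_1,\dots,w_{i-1})\bigr)\geq\tfrac12\abs{w_i}
\qquad\text{for }i=1,\dots,j.
\]
Let $A$ be the $d\times j$ matrix whose columns are the \emph{directions} $w_i/\abs{w_i}$ of
a frame. Its $j$ singular values are at most $\sqrt d$ and their product is at least
$2^{1-j}$. Hence
\begin{equation}\label{eq:singular}
\text{all singular values of $A$ are at least $\kappa$.}
\end{equation}
For $(x,y)\in G$ and $1\leq j\leq d$, set
\[
\sigma_j(x,y)\coloneqq\sup\Bigl\{\min_{i\leq j}\abs{y_i-y}\;:\;(x,y_i)\in G\text{ for }
i\leq j,\ (y_i-y)_{i\leq j}\text{ is a frame}\Bigr\},
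\]
with $\sup\emptyset=0$. Then $1\geq\sigma_1\geq\dots\geq\sigma_d$. A limit of frames whose
vectors stay away from $0$ is a frame, and $G$ is compact. Thus the supremum is attained
when it is positive, and $\sigma_j$ is upper semicontinuous on $G$.

For $s=(s_1,\dots,s_d)$ with $s_j\in\{1,2^{-1},\dots,2^{-N}\}$ and $s_1\geq\dots\geq s_d$,
let
\[
G_s\coloneqq\bigl\{(x,y)\in G : s_j\leq\max\{\sigma_j(x,y),\eps\}<2s_j
\text{ for every }j\bigr\}.
\]
These Borel sets form a partition of $G$. On $G_s$ we have $\sigma_j<2s_j$ for every $j$,
and $\sigma_j\geq s_j$ whenever $s_j>\eps$. The upper bounds on $\sigma_j$ control the
fibres of $G_s$ over $x$, and the lower bounds control its fibres over $y$.

\begin{lemma}\label{lem:fibres}
For every $x\in U$ and every $y\in V$,
\begin{align}
\mu^+\bigl(\{y' : (x,y')\in G_s\}\bigr)&\leq C\prod_{j=1}^ds_j^{\,b_j},\label{eq:vertical}\\
\mu^-\bigl(\{x' : (x',y)\in G_s\}\bigr)&\leq C\prod_{j=1}^d(\eps/s_j)^{\check a_j}.
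\label{eq:horizontal}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Fix $x$ and $j$, and let $S\coloneqq\{y : (x,y)\in G_s\}$. We show that $S$
is $(j-1,s_j)$-thin with a dimensional constant. Then \eqref{eq:vertical} follows from
Lemma~\ref{lem:thin}.

For $y\in S$, consider the vectors $w=y'-y$ with $(x,y')\in G$ and $\abs w\geq2s_j$. Among
them choose a frame, possibly empty, with as many vectors as possible. Since
$\sigma_j(x,y)<2s_j$, it has at most $j-1$ vectors, so it lies in a subspace $W_y$ of
dimension $j-1$. The frame cannot be extended. Hence every such $w$ satisfies
$\dist(w,W_y)\leq\abs w/2$, that is, $\abs{P_{W_y}w}\geq\frac{\sqrt3}2\abs w$.

By compactness of the Grassmannian, we can split $S$ into a number of pieces depending only
on $d$, each with a $(j-1)$-dimensional subspace $W$ such that $\norm{P_W-P_{W_y}}\leq1/4$
for all $y$ in the piece. If $y,y'$ lie in the same piece, then either $\abs{y'-y}<2s_j$ or
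\[
\abs{P_W(y'-y)}\geq\Bigl(\frac{\sqrt3}2-\frac14\Bigr)\abs{y'-y}\geq\frac12\abs{y'-y}.
\]
This is the required thinness.

\textbf{Step 2.} Fix $y$ and $j$, and let now $S\coloneqq\{x : (x,y)\in G_s\}$ and
$r\coloneqq\eps/s_j$. We show that $S$ is $(d-j,r)$-thin with a dimensional constant. Then
\eqref{eq:horizontal} follows from Lemma~\ref{lem:thin} applied with
$r_i=\eps/s_{d+1-i}$.

If $s_j=\eps$, then $r=1$ and the claim holds because $S$ has diameter at most $1$.
Otherwise, for every $x\in S$ there is a frame $(y_i-y)_{i\leq j}$ with $(x,y_i)\in G$ and
$\abs{y_i-y}\geq s_j$. Denote its directions by $e_i(x)$. Applying \eqref{eq:obtuse} with
$y'=y_i$ and dividing by $\abs{y_i-y}$, we get
\begin{equation}\label{eq:onesided}
(x'-x)\cdot e_i(x)\leq\eta\abs{x'-x}+2r\qquad\text{for all }x,x'\in S,\ i\leq j.
\end{equation}
Split $S$ into a number of pieces depending only on $d$, so that on each piece every
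$e_i(\cdot)$ varies by at most $\eta$. Fix a piece, and let $e_1,\dots,e_j$ be the
directions at one of its points. For $x,x'$ in the piece and $\xi\coloneqq x'-x$, inequality
\eqref{eq:onesided} gives $\xi\cdot e_i\leq2\eta\abs\xi+2r$. The roles of $x$ and $x'$ can
now be exchanged, and therefore
\[
\abs{\xi\cdot e_i}\leq2\eta\abs\xi+2r\qquad\text{for }i\leq j.
\]
Let $W\coloneqq\Span(e_1,\dots,e_j)$. By \eqref{eq:singular} and the choice of $\eta$,
\[
\abs{P_W\xi}\leq\frac{\sqrt d}\kappa\bigl(2\eta\abs\xi+2r\bigr)
=\frac{\abs\xi}4+\frac r{4\eta}.
\]
It follows that $\abs\xi\leq\frac43\abs{P_{W^\perp}\xi}+\frac r{3\eta}$. Since $W^\perp$ has
dimension $d-j$, the claim is proved.
\end{proof}

The third estimate bounds the set of points $x$ over which given scales can occur.

\begin{lemma}\label{lem:projection}
Set $\tilde s_j\coloneqq\max\{s_j,\sqrt\eps\}$. The projection of $G_s$ onto the first
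factor is contained in a Borel set of $\mu^-$-measure at most
\[
C\prod_{j=1}^d\frac{(\eps/\tilde s_j)^{\check a_j}}{\tilde s_j}.
\]
\end{lemma}

\begin{proof}
Let $S$ be this projection. To each $x\in S$ we associate the convex body
\[
D_x\coloneqq\conv\{p(x,y) : (x,y)\in G\}+\bar B_{\sqrt\eps}.
\]
All these bodies lie in a ball of radius $C$. For fixed $x$ and $x'$, inequality
\eqref{eq:strong} is affine in each of the two values of $p$, so it passes to convex hulls.
Hence, for $q\in D_x$ and $q'\in D_{x'}$,
\begin{equation}\label{eq:hull}
(q'-q)\cdot(x'-x)\geq\abs{x'-x}^2-2\eps-2\sqrt\eps\,\abs{x'-x}\geq-3\eps.
\end{equation}
By John's theorem \cite{Joh48}, there are a point $z_x$ and an ellipsoid $\Ell_x$ centered
at the origin such that
\[
z_x+\Ell_x\subseteq D_x\subseteq z_x+d\,\Ell_x.
\]
Let $\ell_1(x)\geq\dots\geq\ell_d(x)$ be the semi-axes of $\Ell_x$.

\textbf{Step 1.} We claim that
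\begin{equation}\label{eq:axes}
\ell_j(x)\geq\tilde s_j/C\qquad\text{for all $x\in S$ and all $j$.}
\end{equation}
Since $D_x$ contains a ball of radius $\sqrt\eps$, we have $\ell_j(x)\geq\sqrt\eps/d$. It
remains to consider the case $s_j>\sqrt\eps$. Take $y$ with $(x,y)\in G_s$, and a frame
$(y_i-y)_{i\leq j}$ with $(x,y_i)\in G$ and $\abs{y_i-y}\geq s_j$. By \eqref{eq:nearid}, the
vectors
\[
f_i\coloneqq\frac{p(x,y_i)-p(x,y)}{\abs{y_i-y}}
\]
are within $\eta$ of the directions of the frame. By \eqref{eq:singular}, the singular
values of the matrix with columns $f_i$ are at least $\kappa-\sqrt d\,\eta\geq\kappa/2$. The
symmetric convex set $D_x-D_x\subseteq2d\,\Ell_x$ contains the vectors $\pm s_jf_i$, hence
also $s_j\sum_i\tau_if_i$ whenever $\sum_i\abs{\tau_i}\leq1$. So $2d\,\Ell_x$ contains a
$j$-dimensional disc centered at the origin, of radius $\kappa s_j/(2\sqrt d)$. The span of
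this disc meets the span of the $d-j+1$ shortest axes of $\Ell_x$ nontrivially. Thus
$2d\,\ell_j(x)\geq\kappa s_j/(2\sqrt d)$, which proves \eqref{eq:axes}.

\textbf{Step 2.} If $x_1,\dots,x_n\in S$ are such that the ellipsoids
$z_{x_i}+\frac12\Ell_{x_i}$ are pairwise disjoint, then \eqref{eq:axes} and a comparison of
volumes give
\begin{equation}\label{eq:count}
n\leq C\prod_{j=1}^d\tilde s_j^{\,-1}.
\end{equation}
Choose such a family with $n$ maximal, and let $x\in S$. By maximality, there are an index
$i$ and a point $q\in D_x\cap(z_{x_i}+\frac12\Ell_{x_i})$. For every $w\in\Ell_{x_i}$ we
have $q+w/2\in D_{x_i}$. Applying \eqref{eq:hull} to $q+w/2\in D_{x_i}$ and $q\in D_x$
yields $w\cdot(x-x_i)\leq6\eps$. We have shown that
\[
S\subseteq\bigcup_{i=1}^n\bigl(x_i+6\eps\,\Ell_{x_i}^\circ\bigr).
\]
The semi-axes of the $i$-th ellipsoid in this union are
$6\eps/\ell_j(x_i)\leq C\eps/\tilde s_j$, and they increase with $j$. By
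Lemma~\ref{lem:thin}, its $\mu^-$-measure is at most
$C\prod_j(\eps/\tilde s_j)^{\check a_j}$. Together with \eqref{eq:count}, this proves the
lemma.
\end{proof}

Write $s_j=\eps^{t_j}$ with $t_j\in[0,1]$. We integrate \eqref{eq:vertical} over $U$, then
\eqref{eq:horizontal} over $V$, and finally \eqref{eq:vertical} over the set given by
Lemma~\ref{lem:projection}. The three resulting bounds read
\begin{equation}\label{eq:three}
\mu^-\otimes\mu^+(G_s)\leq C\eps^{\max\{F_1(t),F_2(t),F_3(t)\}},
\end{equation}
where
\begin{gather*}
F_1(t)\coloneqq\sum_{j=1}^db_jt_j,\qquad F_2(t)\coloneqq\sum_{j=1}^d\check a_j(1-t_j),\\
F_3(t)\coloneqq\sum_{j=1}^d\Bigl(b_jt_j+\check a_j-(1+\check a_j)\min\{t_j,\tfrac12\}\Bigr).
\end{gather*}
Since $\theta>0$, no pair $(\check a_j,b_j)$ equals $(0,0)$, and we can define the critical
exponents
\[
\bar t_j\coloneqq\frac{\check a_j}{\check a_j+b_j}.
\]

\begin{lemma}\label{lem:exponent}
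There is $\delta>0$, depending only on $d$, $a$ and $b$, such that
\[
\max\{F_1(t),F_2(t),F_3(t)\}\geq\theta+\delta\sum_{j=1}^d\abs{t_j-\bar t_j}
\qquad\text{for every }t\in[0,1]^d.
\]
\end{lemma}

\begin{proof}
Put $u_j\coloneqq t_j-\bar t_j$ and $M\coloneqq\max_iF_i(t)-\theta$. We have to show that
$\sum_j\abs{u_j}\leq CM$. Since $b_j\bar t_j=\check a_j(1-\bar t_j)=h(\check a_j,b_j)$, the
index $j$ contributes
\[
b_ju_j,\qquad-\check a_ju_j,\qquad b_ju_j+\check a_j-(1+\check a_j)\min\{t_j,\tfrac12\}
\]
to $F_1-\theta$, $F_2-\theta$ and $F_3-\theta$ respectively. This gives the following table.
In the last column, the minimum has been bounded by $t_j$ in rows one and four, and by $1/2$
in rows two and five.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
(\check a_j,b_j)&\bar t_j&F_1-\theta&F_2-\theta&F_3-\theta\\\hline
(0,1)&0&\abs{u_j}&0&\geq0\\
(1,0)&1&0&\abs{u_j}&\geq0\\
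(1,1)&1/2&u_j&-u_j&\abs{u_j}\\
(\alpha,1),\ \alpha<1&\alpha/(1+\alpha)&u_j&-\alpha u_j&\geq-\alpha u_j\\
(1,\beta),\ \beta<1&1/(1+\beta)&\beta u_j&-u_j&\geq\beta u_j
\end{array}
\]
For $i=1,2,3$, let $\Sigma_i$ be the sum of $\abs{u_j}$ over the indices belonging to row
$i$. We distinguish the two cases of \eqref{eq:pairs}.

\textbf{Case $k=1$.} Exactly one index $j$ lies outside the first two rows, and its pair is
$(\alpha,\beta)$. With $u\coloneqq u_j$ we have
\[
M\geq\Sigma_1+\beta u,\qquad M\geq\Sigma_2-\alpha u.
\]
Hence $\min\{\alpha,\beta\}\abs u\leq M$ and
$\alpha\Sigma_1+\beta\Sigma_2\leq(\alpha+\beta)M$, as required.

\textbf{Case $k\geq2$.} Every index belongs to a row of the table, and the last two rows
contain at most one index each. Let $u\coloneqq u_j$ for the index in row four,
$w\coloneqq-u_j$ for the index in row five, and let $T$ be the sum of $u_j$ over row three.
Then $\abs T\leq\Sigma_3$ and
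\begin{equation}\label{eq:system}
\begin{aligned}
M&\geq\Sigma_1+T+u-\beta w,\\
M&\geq\Sigma_2-T-\alpha u+w,\\
M&\geq\Sigma_3-\alpha u-\beta w.
\end{aligned}
\end{equation}
If $\alpha=1$, row four is empty and \eqref{eq:system} holds with $u\coloneqq0$. It then
remains true with $\alpha$ replaced by $1/2$. The same applies to $\beta$ and $w$. We may
thus assume that $\alpha,\beta\in(0,1)$ in \eqref{eq:system}.

Take the convex combination of the three inequalities with weights
\[
\tau_1\coloneqq\frac\alpha{1+\alpha}<\frac12,\qquad
\tau_2\coloneqq\frac\beta{1+\beta}<\frac12,\qquad\tau_3\coloneqq1-\tau_1-\tau_2.
\]
The terms in $u$ and $w$ cancel, and we are left with
\[
M\geq\tau_1\Sigma_1+\tau_2\Sigma_2+\tau_3\Sigma_3+(\tau_1-\tau_2)T
\geq\tau_1\Sigma_1+\tau_2\Sigma_2+\bigl(1-2\max\{\tau_1,\tau_2\}\bigr)\Sigma_3.
\]
So $M\geq0$ and $\Sigma_1+\Sigma_2+\Sigma_3\leq CM$. The first two lines of
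\eqref{eq:system} now give $u-\beta w\leq CM$ and $w-\alpha u\leq CM$. Since
$\alpha\beta<1$, this implies $u\leq CM$ and $w\leq CM$. The third line gives
$\alpha u+\beta w\geq-M$, and hence $\abs u+\abs w\leq CM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Since $\eps=2^{-N}$, the numbers $Nt_j$ are integers for every admissible $s$. Summing
\eqref{eq:three} over $s$ and using Lemma~\ref{lem:exponent}, we obtain
\[
\mu^-\otimes\mu^+(G)\leq C\eps^\theta\prod_{j=1}^d\sum_{n\in\mathbb Z}
2^{-\delta\abs{n-N\bar t_j}}\leq C\Bigl(\frac2{1-2^{-\delta}}\Bigr)^d\eps^\theta.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\theta\coloneqq\theta_d(a,b)$ and let $X^\pm$ be the supports of $\mu^\pm$. For
$\tau>0$, the set $\{E\leq\tau\}$ is compact. It is also $\tau$-monotone, because $E\geq0$
and
\[
c(x,y)+c(x',y')-c(x,y')-c(x',y)=E(x,y)+E(x',y')-E(x,y')-E(x',y).
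\]
By Theorem~\ref{thm:monotone},
\begin{equation}\label{eq:laplace}
\int e^{-E/\eps}\dd\mu^-\otimes\mu^+
=\int_0^\infty e^{-\tau}\,\mu^-\otimes\mu^+(\{E\leq\tau\eps\})\dd\tau
\leq C\,\Gamma(1+\theta)\,\eps^\theta.
\end{equation}
Inserting this in \eqref{eq:gibbs} with $F=0$ proves (i).

For (ii), take $\mu^-=\bigotimes_j\rho_{\check a_j}$ and $\mu^+=\bigotimes_j\rho_{b_j}$.
These measures are Ahlfors regular of dimensions $a$ and $b$, and \eqref{eq:equality}
follows from (i) and Proposition~\ref{prop:quadratic}.

For (iii), a translation and a dilation of the variable $x$ allow us to assume that
$[0,1]^d\subseteq\Omega^-$. Take $\mu^-=\bigotimes_j\rho_{a_j}$. A measure with bounded
density is $d$-Frostman, so \eqref{eq:equality} follows from (i) and
Proposition~\ref{prop:onesided}.
\end{proof}

\subsection{Arbitrary marginals, degenerate costs and nearly optimal plans}

The Frostman condition can be dropped if one asks only for the leading term. For $x$ in the
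support of a measure $\mu$ on $\R^d$, define the lower local dimension
\[
\underline{\dim}(\mu,x)\coloneqq
\min\Bigl\{d,\ \liminf_{r\downarrow0}\frac{\log\mu(B_r(x))}{\log r}\Bigr\}.
\]

\begin{corollary}\label{cor:local}
Let $c$ be as in Theorem~\ref{thm:main}, and let $\mu^\pm$ be any probability measures with
compact support in $\Omega^\pm$. Then
\[
\liminf_{\eps\downarrow0}\frac{v_\eps-v_0}{\eps\log(1/\eps)}\geq
\inf_{\gamma\in\Opt(\mu^-,\mu^+)}
\int\theta_d\bigl(\underline{\dim}(\mu^-,x),\underline{\dim}(\mu^+,y)\bigr)\dd\gamma(x,y).
\]
\end{corollary}

\begin{proof}
For $n\geq1$ and $z$ in the support of $\mu^\pm$, let $g_n^\pm(z)$ be the largest
$s\in[0,d]\cap2^{-n}\mathbb Z$ such that $\mu^\pm(B_r(z))\leq nr^s$ for all $r>0$. The value
$s=0$ is always admissible. The functions $g_n^\pm$ are Borel, take finitely many values,
and converge pointwise to $\underline{\dim}(\mu^\pm,\cdot)$. The restriction of $\mu^\pm$ to
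$\{g_n^\pm=s\}$ is $s$-Frostman, since a ball meeting this set lies in a ball of twice the
radius centered in it.

Set $\Theta_n(x,y)\coloneqq\theta_d(g_n^-(x),g_n^+(y))$. Theorem~\ref{thm:monotone} does not
require probability measures, so \eqref{eq:laplace} applies to each pair of these
restrictions. Summing over the finitely many pairs gives
$\int\eps^{-\Theta_n}e^{-E/\eps}\dd\mu^-\otimes\mu^+\leq C_n$. By \eqref{eq:gibbs} with
$F=\Theta_n\log(1/\eps)$,
\[
v_\eps-v_0\geq\eps\log(1/\eps)\int\Theta_n\dd\gamma_\eps-\eps\log C_n.
\]
Take a sequence $\eps\downarrow0$ which realizes the lower limit and along which
$\gamma_\eps$ converges narrowly to some $\gamma\in\Opt(\mu^-,\mu^+)$. All these plans have
the same marginals. Approximating indicator functions by continuous ones in $L^1(\mu^\pm)$,
we see that $\gamma_\eps(A\times B)\to\gamma(A\times B)$ for all Borel sets $A$ and $B$. The
lower limit is therefore at least $\int\Theta_n\dd\gamma$. We conclude by letting
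$n\to\infty$, using the continuity of $\theta_d$ and dominated convergence.
\end{proof}

In particular, the lower limit is at least $\theta_d(a,b)$ when the marginals have lower
Hausdorff dimensions at least $a$ and $b$, which means that
$\underline{\dim}(\mu^-,\cdot)\geq a$ and $\underline{\dim}(\mu^+,\cdot)\geq b$ almost
everywhere \cite[Chapter~10]{Fal97}. The entropy dimension, which governs the upper bound
\cite[Proposition~3.1]{CPT23}, cannot be used here instead.

\begin{example}
Let $d=1$ and $c(x,y)=\frac12\abs{x-y}^2$. Writing $\lbm_I$ for the Lebesgue measure on $I$,
take
\[
\mu^-=\tfrac12\lbm_{[0,1]}+\tfrac12\delta_2,\qquad
\mu^+=\tfrac12\delta_0+\tfrac12\lbm_{[1,2]}.
\]
Both measures have entropy dimension $1/2$ \cite{Ren59}, and $\theta_1(1/2,1/2)=1/4$.
However, the monotone plan
$\frac12\lbm_{[0,1]}\otimes\delta_0+\frac12\delta_2\otimes\lbm_{[1,2]}$ has entropy $\log2$,
so that $v_\eps-v_0\leq\eps\log2$.
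\end{example}

Because singular marginals are allowed, a degenerate cost can be treated by adding variables
until it becomes infinitesimally twisted.

\begin{corollary}\label{cor:rank}
Let $\Omega^\pm\subseteq\R^{d^\pm}$ be open, and let $c\in\cont^2(\Omega^-\times\Omega^+)$
be such that $\nabla^2_{xy}c$ has rank at least $r\geq1$ everywhere. Let $\mu^\pm$ be
probability measures with compact support in $\Omega^\pm$, which are $a$-Frostman and
$b$-Frostman respectively, with $a\in[0,d^-]$ and $b\in[0,d^+]$. Set
$D\coloneqq d^-+d^+-r$. Then, for some constant $m$,
\[
v_\eps\geq v_0+\theta_D(a,b)\,\eps\log(1/\eps)-m\eps\qquad\text{for every }\eps>0.
\]
For the cost $\frac12\sum_{i\leq r}(x_i-y_i)^2$ on $\R^{d^-}\times\R^{d^+}$, equality holds
up to $O(\eps)$ for suitable Ahlfors regular marginals of dimensions $a$ and $b$.
\end{corollary}

\begin{proof}
Near a given point, reorder the coordinates and write $x=(x',x'')$ and $y=(y',y'')$ with
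$x',y'\in\R^r$, so that $\nabla^2_{x'y'}c$ is invertible on a product neighborhood. For
$u\in\R^{d^+-r}$ and $w\in\R^{d^--r}$, set
\[
\tilde c\bigl((x,u),(y,w)\bigr)\coloneqq c(x,y)+u\cdot y''+x''\cdot w.
\]
This cost is defined on an open subset of $\R^D\times\R^D$, and its mixed Hessian has
determinant $\pm\det\nabla^2_{x'y'}c\neq0$. The embeddings $x\mapsto(x,0)$ and
$y\mapsto(y,0)$ preserve the Frostman conditions, and they send sets which are
$\tau$-monotone for $c$ to sets which are $\tau$-monotone for $\tilde c$.
Theorem~\ref{thm:monotone} and a finite covering give
$\mu^-\otimes\mu^+(\{E\leq\tau\})\leq C\tau^{\theta_D(a,b)}$, and we conclude as in
\eqref{eq:laplace}.

In the sum $\theta_D(a,b)=\sum_jh(a_{D+1-j},b_j)$, only the $r$ indices with
$d^+-r<j\leq d^+$ can contribute. Place the corresponding pairs of measures
$(\rho_{a_{D+1-j}},\rho_{b_j})$ in the first $r$ coordinates. Place the measures
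$\rho_{a_i}$ with $i\leq d^--r$ and $\rho_{b_j}$ with $j\leq d^+-r$ in the remaining
coordinates of $x$ and $y$, which the cost ignores. Coupling these remaining coordinates
independently and applying Proposition~\ref{prop:quadratic} in $\R^r$ gives the matching
upper bound.
\end{proof}

For $a=d^-$ and $b=d^+$ we recover the constant $r/2$ of \cite{NP25}. Finally, the lower
bound also limits other ways of approximating an optimal plan, such as low-rank couplings
and $L^p$ regularization.

\begin{corollary}\label{cor:plans}
Under the assumptions of Theorem~\ref{thm:main}(i), let $\theta=\theta_d(a,b)$, let
$\delta\in(0,1]$, and let $\gamma$ be a coupling with $\int c\dd\gamma\leq v_0+\delta$.
\begin{enumerate}[(i)]
\item If $\gamma$ is a mixture of $n$ product measures, then
$n\geq e^{-m-1}\delta^{-\theta}$.
\item If $\gamma=g\,\mu^-\otimes\mu^+$ and $p>1$, then
$\int g^p\dd\mu^-\otimes\mu^+\geq\bigl(e^{-m-1}\delta^{-\theta}\bigr)^{p-1}$.
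\end{enumerate}
For the quadratic cost and the marginals constructed for Theorem~\ref{thm:main}(ii), both
bounds are attained up to factors independent of $\delta$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:main} with $\eps=\delta$ gives
$\Ent(\gamma\,|\,\mu^-\otimes\mu^+)\geq\theta\log(1/\delta)-m-1$. In case (i), the two
coordinates are conditionally independent given a label with $n$ values, so their mutual
information $\Ent(\gamma\,|\,\mu^-\otimes\mu^+)$ is at most $\log n$. In case (ii), Jensen's
inequality bounds the entropy by $\frac1{p-1}\log\int g^p\dd\mu^-\otimes\mu^+$. The
couplings $\gamma^{\delta/d}$ of Proposition~\ref{prop:quadratic} give the last assertion.
\end{proof}

\end{document}
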